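\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}

{\Large \bf Decomposable Penalty Methods}

\vspace{5pt}

{\Large \bf for Generalized Game Problems}

\vspace{5pt}

{\Large \bf without Coercivity}

\vspace{25pt}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the decomposable penalty method for noncooperative games with
joint convex constraints. Its known convergence theorem requires
coercivity on the whole product of the strategy sets. We replace this
condition by the mere existence of a normalized equilibrium, and we assume
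neither monotonicity nor a constraint qualification. For the original
method this is done for almost every linear perturbation of a locally
hypomonotone (for instance, smooth) game: each normalized equilibrium is
then a limit of solutions of the penalized problems. For a localized version it is
done for every game: the generated sequence has limit points if and only
if a normalized equilibrium exists, and each limit point is such an
equilibrium. We also prove that no deterministic method based on local or
finite-precision information can guarantee boundedness of its sequence
in this generality.
\end{abstract}


\section{Introduction} \label{s1}

Games in which the players are tied by common constraints have been
studied since the papers of Debreu \cite{Deb52} and Rosen \cite{Ros65};
see \cite{FK07} for a survey. We deal with the following model. There are
$l$ players. Player $i$ selects $x_i$ in a set $X_i\subseteq\R^{n_i}$ and
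maximizes a payoff $f_i:X\to\R$, where
$X=X_1\times\dots\times X_l\subseteq\R^n$. The profile $x$ must lie in
the set
$$
 D=\{x\in X \mid h(x)\le b\},\qquad h(x)=\sum_{i=1}^l h_i(x_i),
$$
where $h_i:\R^{n_i}\to\R^m$ and $b\in\R^m$. Let $(x_{-i},y_i)$ be the
profile $x$ with $x_i$ replaced by $y_i$, and let
$$
 \Phi(x,y)=\sum_{i=1}^l\,[f_i(x)-f_i(x_{-i},y_i)]
$$
be the Nikaido--Isoda bi-function \cite{NI55}. A {\em normalized
equilibrium} is a solution of the equilibrium problem (EP): Find
$x^*\in D$ such that
\begin{equation} \label{eq:1.1}
 \Phi(x^*,y)\ge 0\quad\forall y\in D.
\end{equation}
At such a point no player gains by a feasible unilateral deviation.

Independent players cannot enforce a joint constraint themselves. Konnov
\cite{Kon16,Kon20} therefore introduced a regulator, who splits $b$ into
individual shares. In the decomposable penalty method of \cite{Kon20},
each player pays a penalty with parameter $\tau$ for exceeding his or her
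share, so that the players face an ordinary Nash game. The main result of
that paper \cite[Theorems 2 and 3]{Kon20} states that the penalized
problems are solvable for large $\tau$, that their solutions have limit
points as $\tau\to\infty$, and that these limit points solve
(\ref{eq:1.1}). It assumes a coercivity condition on the whole set $X$.
This condition already fails for $X=\R^l_+$, $f_i(x)=x_i$ and one budget
constraint $\sum_i x_i\le 1$, although $D$ is then compact.

The earlier penalty methods for non-monotone EPs \cite{Kon14,Kon15} also
rest on coercivity. The exact penalty and augmented Lagrangian results in
\cite{FK10,KS16,BP18} concern limit points, if there are any, or use
compactness and regularity of the constraints. Convergence to the
least-norm equilibrium was obtained for monotone games with compact
strategy sets, under Slater's condition in \cite{SH20} and under an error
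bound in \cite{TH26}. For strongly monotone games with an error bound,
the estimate $O(\tau^{-1/2})$ for the penalty trajectory is given in
\cite[Proposition 3]{TLB26}.

In this paper, we replace coercivity by solvability of (\ref{eq:1.1}),
which is clearly necessary. We first consider the unchanged method of
\cite{Kon20}. Coercivity on $D$ alone yields a bounded family of
penalized solutions (Theorem \ref{thm:1}). For almost every linear
perturbation of a locally hypomonotone game no coercivity is needed, and
{\em every} normalized equilibrium is a limit of penalized solutions
(Theorem \ref{thm:2}). The generic rate for the quadratic penalty is
$O(\tau^{-1})$ (Theorem \ref{thm:3}). There are solvable games whose
penalized problems have no solutions, so a result for all games requires
a change of the method. We give a localized version, which is still
decomposable, and prove that it finds normalized equilibria as limit
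points whenever they exist (Theorem \ref{thm:4} and Corollary
\ref{cor:1}). Finally, we show that no method of a wide class can
strengthen this conclusion to boundedness, or to convergence of the whole
sequence (Theorem \ref{thm:5}).


\section{Penalization via Shares Allocation} \label{s2}

The basic assumptions are those of \cite{Kon20}.

\smskip\noindent {\bf (A1)} {\em The sets $X_i$ are closed and convex,
each $f_i$ is continuous on $X$ and concave in $x_i$, the components of
each $h_i$ are convex, and $D\neq\emptyset$.}\smskip

Then $\Phi$ is continuous on $X\times X$, convex in its second argument,
and zero on the diagonal. We write $S$ for the solution set of EP
(\ref{eq:1.1}). By Ky Fan's inequality \cite{Fan72}, an EP whose
bi-function has these three properties is solvable on every nonempty
compact convex set. As usual, $\Phi$ is called {\em monotone} if
$\Phi(x,y)+\Phi(y,x)\le0$, and {\em pseudomonotone} if $\Phi(x,y)\ge0$
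implies $\Phi(y,x)\le0$.

Let $U$ be a closed convex subset of
$\tilde U=\{u\in\R^{ml}\mid \sum_i u_i=b\}$ such that each $x\in D$
admits $u\in U$ with $h_i(x_i)\le u_i$ for all $i$. Let
$\varphi:\R^m\to\R_+$ be convex, nondecreasing in each variable, and zero
exactly on $-\R^m_+$. Put
$$
 P(x,u)=\sum_{i=1}^l\varphi(h_i(x_i)-u_i).
$$
The choice $U=\tilde U$, $\varphi(v)=\frac12\|[v]_+\|^2$ will be called
the {\em standard penalty}. The auxiliary problem of \cite{Kon20} with
parameter $\tau>0$ is to find $(x,u)\in X\times U$ such that
\begin{equation} \label{eq:2.1}
 \Phi(x,y)+\tau[P(y,v)-P(x,u)]\ge0\quad\forall (y,v)\in X\times U.
\end{equation}
For differentiable $\varphi$ it splits into a Nash game with payoffs
$f_i(x)-\tau\varphi(h_i(x_i)-u_i)$ and a master variational inequality
in $u$; see \cite[Theorem 1]{Kon20}. In the analysis it is convenient to
eliminate the shares.

\begin{lemma} \label{lm:1}
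Let {\bf (A1)} hold. Then:

(i) The sets $\{(x,u)\in\R^n\times U\mid \|x\|\le t,\ P(x,u)\le t\}$ are
compact. The function $p(x)=\min_{u\in U}P(x,u)$ is convex and continuous
on $\R^n$, and $D=\{x\in X\mid p(x)=0\}$;

(ii) A pair $(x,u)\in X\times U$ solves (\ref{eq:2.1}) if and only if
$P(x,u)=p(x)$ and
\begin{equation} \label{eq:2.2}
 \Phi(x,y)+\tau[p(y)-p(x)]\ge0\quad\forall y\in X;
\end{equation}

(iii) For the standard penalty, $p(x)=\|[h(x)-b]_+\|^2/(2l)$.
\end{lemma}
{\bf Proof.} The sets in (i) are closed. Suppose one of them contains
points $(x^k,u^k)$ with $\|u^k\|\to\infty$ and $u^k/\|u^k\|\to d$. Then
$\|d\|=1$ and $\sum_i d_i=0$. Since $\varphi$ is convex and
$\varphi(0)=0$, for large $k$ we have
$$
 \varphi\bigl((h_i(x^k_i)-u^k_i)/\|u^k\|\bigr)\le t/\|u^k\|.
$$
Hence $\varphi(-d_i)=0$, that is, $d_i\ge0$ for all $i$. This forces
$d=0$, a contradiction. So the minimum defining $p$ is attained. As $P$
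is jointly convex, $p$ is a finite convex function and thus continuous.
The description of $D$ follows from the properties of $U$ and $\varphi$.

Taking $y=x$ in (\ref{eq:2.1}) gives $P(x,u)=p(x)$, and minimization over
$v$ then gives (\ref{eq:2.2}). The converse holds because $P(y,v)\ge p(y)$.
In (iii), Jensen's inequality yields $P(x,u)\ge l\varphi((h(x)-b)/l)$,
with equality at $u_i=h_i(x_i)-(h(x)-b)/l$. \QED

We write $S_\tau$ for the set of all $x\in X$ satisfying (\ref{eq:2.2}).
If $x^k\to\bar x$ and $P(x^k,u^k)\to0$, then by Lemma \ref{lm:1} the
shares $u^k$ are bounded and their limit points satisfy
$h_i(\bar x_i)\le\bar u_i$. It is therefore enough to state the results
for the $x$-components.

We now recall three coercivity conditions from \cite{Kon20}, where the
last one is labeled (C5). Each of them asks for a lower semicontinuous
convex function $\mu:X\to\R$, with level sets
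$B_t=\{x\in X\mid\mu(x)\le t\}$, and a number $r$.

\smskip\noindent {\bf (C1)} {\em All the sets $D\cap B_t$ are bounded,
and each $x\in D\setminus B_r$ admits $z\in D$ with $\mu(z)\le\mu(x)$ and
$\Phi(x,z)\le0$, at least one inequality being strict.}

\smskip\noindent {\bf (C2)} {\em All the sets $D\cap B_t$ are bounded,
and each $x\in D\setminus B_r$ admits $z\in D$ with $\mu(z)\le\mu(x)$ and
$\Phi(x,z)<0$.}

\smskip\noindent {\bf (C3)} {\em All the sets $B_t$ are bounded, and each
$x\in X\setminus B_r$ admits $z\in D$ with $\mu(z)\le\mu(x)$ and
$\Phi(x,z)<0$.}\smskip

Under {\bf (A1)} we have
$$
 \mbox{\bf (C3)}\ \Longrightarrow\ \mbox{\bf (C2)}\ \Longrightarrow\
 \mbox{\bf (C1)}\ \Longrightarrow\ S\ne\emptyset;
$$
see \cite[Proposition 1]{Kon20} for the last implication. Condition
{\bf (C2)} holds whenever $D$ is bounded. Convergence is proved in
\cite{Kon20} under {\bf (C3)}. The next two examples, both with the
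standard penalty and $l=2$, $m=1$, show what can happen without it.

\smskip\noindent {\bf Example 1.} Let $X=\R^2_+$, $h(x)=x_1+x_2$, $b=2$,
$f_1=x_1(1+x_2^2)$ and $f_2=x_2(1+x_1^2)$. The set $D$ is compact. A
point $(t,t)$ lies in $S_\tau$ if $\tau(t-1)=1+t^2$. As $\tau\to\infty$,
one root tends to $1$ and the other to infinity.

\smskip\noindent {\bf Example 2.} Let $X=\R_+\times\R$, $h(x)=x_2$,
$b=0$, $f_1=x_1x_2$ and $f_2=x_2$. Then $S=\R_+\times\{0\}$, and
{\bf (C1)} holds with $\mu=\|\cdot\|$ and $z=0$. In (\ref{eq:2.2}) the
second player chooses $x_2=2/\tau$, and the first player then has no best
reply. Thus $S_\tau=\emptyset$ for all $\tau$.


\section{Stability of Equilibria under Penalization} \label{s3}

Throughout this section {\bf (A1)} is assumed. We describe equilibria as
fixed points of regularized best replies, as in \cite{HK09}, and use the
Brouwer degree, a standard tool in the stability theory of variational
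inequalities; see \cite[Chapters 2 and 5]{FP03}.

Let $\pi$ be the projection onto $X$. Let $\mathcal G$ be the class of
proper lower semicontinuous convex functions $g:\R^n\to[0,+\infty]$ with
$\dom g\subseteq X$. For $g\in\mathcal G$ and $x\in\R^n$, the strongly
convex function
\begin{equation} \label{eq:3.1}
 y\mapsto\Phi(\pi x,y)+g(y)+\tfrac12\|y-x\|^2
\end{equation}
has a unique minimizer $T_g(x)$ on $X$. Let $V_g(x)$ be its minimal
value. A point $x$ minimizes a convex function $F$ if and only if it
minimizes $F+\frac12\|\cdot-x\|^2$. Hence $T_g(x)=x$ means that
$x\in\dom g$ and $\Phi(x,y)+g(y)\ge g(x)$ for all $y\in X$.

\begin{lemma} \label{lm:2}
Let $g_k,g\in\mathcal G$. Suppose that $g_k(y)\to g(y)$ for each
$y\in\dom g$, and that $\liminf g_k(y^k)\ge g(y)$ whenever $y^k\to y$.
Then $T_g$ and $V_g$ are continuous, and $T_{g_k}\to T_g$,
$V_{g_k}\to V_g$ uniformly on compact sets.
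\end{lemma}
{\bf Proof.} Let $x^k\to x$. Denote by $\psi_k$ and $\psi$ the functions
(\ref{eq:3.1}) for $(g_k,x^k)$ and $(g,x)$, and by $y^k$ and $y$ their
minimizers. Then $\psi_k(y)\to\psi(y)$. Suppose $\|y^k-y\|\ge\delta>0$
along a subsequence, and take $z^k\in[y,y^k]$ with $\|z^k-y\|=\delta$. By
convexity $\psi_k(z^k)\le\psi_k(y)$. So any limit point $z$ of $\{z^k\}$
satisfies $\psi(z)\le\psi(y)$ and $z\ne y$, which is impossible. Thus
$y^k\to y$, and
$$
 \psi(y)\le\liminf\psi_k(y^k)\le\limsup\psi_k(y^k)\le\lim\psi_k(y)=\psi(y).
$$
The choice $g_k=g$ gives continuity. Since the convergent sequence
$\{x^k\}$ was arbitrary, uniform convergence on compact sets follows. \QED

Let $\iota_C$ be the function equal to $0$ on $C$ and to $+\infty$
elsewhere. We write $T,V$ if $g=\iota_D$, and $T_\tau,V_\tau$ if
$g=\tau p+\iota_X$. The fixed point sets of $T$ and $T_\tau$ are $S$ and
$S_\tau$. By Lemmas \ref{lm:1} and \ref{lm:2},
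\begin{equation} \label{eq:3.2}
 T_\tau\to T,\quad V_\tau\to V\quad
 \mbox{uniformly on compact sets as }\tau\to\infty.
\end{equation}
For a bounded open set $\Omega$ and a continuous map $G$ without fixed
points on $\partial\Omega$, we put
$\ind(G,\Omega)=\deg({\rm id}-G,\Omega,0)$.

\begin{lemma} \label{lm:3}
(i) If $\tau_k\to\infty$ and $x^k\in S_{\tau_k}$, then all the limit
points of $\{x^k\}$ lie in $S$.

(ii) Let $\Omega$ be bounded and open, $S\cap\partial\Omega=\emptyset$
and $\ind(T,\Omega)\ne0$. Then $S_\tau\cap\Omega\ne\emptyset$ for all
large $\tau$. If $\Phi$ is monotone on $X$, then also
$S_\tau\subset\Omega$ for all large $\tau$.
\end{lemma}
{\bf Proof.} Part (i) follows from (\ref{eq:3.2}). In (ii), relation
(\ref{eq:3.2}) gives $\|T_\tau(x)-T(x)\|<\|x-T(x)\|$ on $\partial\Omega$
for large $\tau$. Hence $S_\tau\cap\partial\Omega=\emptyset$ and
$\ind(T_\tau,\Omega)=\ind(T,\Omega)\ne0$, so $S_\tau$ meets $\Omega$. If
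$\Phi$ is monotone, so is the bi-function in (\ref{eq:2.2}). By Minty's
lemma (see \cite{BO94}), $S_\tau$ then consists of the points $x\in X$
with $\Phi(y,x)+\tau[p(x)-p(y)]\le0$ for all $y\in X$. This set is
convex, meets $\Omega$ and misses $\partial\Omega$, so it lies in
$\Omega$. \QED

We say that $\Phi$ is {\em locally hypomonotone} on a set $C\subseteq X$
if each bounded subset of $C$ admits $L\ge0$ such that
$$
 \Phi(x,y)+\Phi(y,x)\le L\|x-y\|^2
$$
for all $x,y$ in this subset. Monotone games have this property. So do
all games with $f_i(x)=\hat f_i(x)+\omega_i(x_i)$, where
$\nabla_{x_i}\hat f_i$ is locally Lipschitz and $\omega_i$ may be
nonsmooth. Indeed, the terms $\omega_i$ cancel, and
$\Phi(x,y)+\Phi(y,x)$ equals
$$
 \sum_{i=1}^l\int_0^1\langle\nabla_{x_i}\hat f_i(x_{-i},z_i^\theta)
 -\nabla_{x_i}\hat f_i(y_{-i},z_i^\theta),x_i-y_i\rangle\,d\theta,
 \quad z^\theta=y+\theta(x-y).
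$$

For $c\in\R^n$ we consider the game with payoffs
$f_i(x)+\langle c_i,x_i\rangle$. Its bi-function is
$\Phi^c(x,y)=\Phi(x,y)-\langle c,y-x\rangle$, and we use the notation
$S(c)$, $S_\tau(c)$, $T^c$ accordingly. The next lemma combines Minty's
resolvent parametrization \cite{Min62} with the Sard-type argument for
nonsmooth equations of Rader \cite{Rad73} and Shannon \cite{Sha94}. It
requires no regularity of the set $D$.

\begin{lemma} \label{lm:4}
Let $\Phi$ be locally hypomonotone on $D$. There is a Lebesgue null set
$\mathcal N\subset\R^n$ such that, for each $c\notin\mathcal N$ and each
$x^*\in S(c)$:

(i) There is $M$ such that $\|x-x^*\|\le M\|c'-c\|$ whenever
$x\in S(c')$ and $(x,c')$ is close enough to $(x^*,c)$. In particular,
$x^*$ is isolated in $S(c)$;

(ii) $\ind(T^c,\Omega)=\pm1$ for all small open balls $\Omega$ centered
at $x^*$.
\end{lemma}
{\bf Proof.} Take an integer $R$ for which
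$C=\{x\in D\mid\|x\|\le R\}$ is nonempty. Let $L$ be a hypomonotonicity
constant for $C$, and put $\sigma=L+1$. Given $t\in[0,1]$ and
$x,c\in\R^n$, we look for $y\in C$ such that
\begin{equation} \label{eq:3.3}
\begin{split}
 &t\Phi(y,y')+(1-t)[\Phi(\pi x,y')-\Phi(\pi x,y)]\\
 &\qquad+\langle(1+tL)(y-x)-c,\,y'-y\rangle\ge0\quad\forall y'\in C.
\end{split}
\end{equation}
A solution exists by Ky Fan's inequality. If $y$ and $\bar y$ are two
solutions, adding their inequalities gives
$0\le tL\|y-\bar y\|^2-(1+tL)\|y-\bar y\|^2$. So the solution is unique,
and we denote it by $G^c_t(x)$. By uniqueness and compactness of $C$, it
is continuous in $(t,x)$. The equality $G^c_t(x)=x$ means that $x\in C$
and $\Phi^c(x,\cdot)\ge0$ on $C$. This does not depend on $t$, and for
$\|x\|<R$ it is equivalent to $x\in S(c)$ by convexity.

For $t=1$, problem (\ref{eq:3.3}) depends only on $z=\sigma x+c$. Denote
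its solution by $J(z)$. Adding the inequalities for $z$ and $\bar z$, we
obtain
$$
 \|J(z)-J(\bar z)\|^2\le\langle z-\bar z,J(z)-J(\bar z)\rangle.
$$
Thus the map $H(z)=z-\sigma J(z)$ is Lipschitz on $\R^n$. It does not
depend on $c$, and
\begin{equation} \label{eq:3.4}
 x-G^c_1(x)=\sigma^{-1}[H(\sigma x+c)-c].
\end{equation}
Let $E_R$ be the set where $H$ is not differentiable or has a singular
derivative. By Rademacher's theorem and the area formula
\cite[Chapter 3]{EG92}, $H(E_R)$ is a null set. Let $\mathcal N$ be the
union of these null sets over $R$.

Now let $c\notin\mathcal N$, $x^*\in S(c)$, $R>\|x^*\|$ and
$z^*=\sigma x^*+c$. By (\ref{eq:3.4}), $H(z^*)=c$. Hence $H$ has a
nonsingular derivative $A$ at $z^*$, and there is $M_0$ with
$\|z-z^*\|\le M_0\|H(z)-c\|$ for $z$ near $z^*$. If $x\in S(c')$ and
$(x,c')$ is near $(x^*,c)$, then $z=\sigma x+c'$ is near $z^*$ and
$H(z)=c'$. It follows that $\sigma\|x-x^*\|\le(M_0+1)\|c'-c\|$, which
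proves (i).

By (\ref{eq:3.4}), ${\rm id}-G^c_1$ vanishes at $x^*$ and has derivative
$A$ there. The linear homotopy to $x\mapsto A(x-x^*)$ shows that
$\ind(G^c_1,\Omega)=\pm1$ for small balls $\Omega$. The homotopy $G^c_t$
has no fixed points on $\partial\Omega$, so $\ind(G^c_0,\Omega)=\pm1$.
For $t=0$, (\ref{eq:3.3}) is the optimality condition for minimizing
$\Phi^c(\pi x,\cdot)+\frac12\|\cdot-x\|^2$ over $C$. Therefore
$G^c_0(x)=T^c(x)$ whenever $\|T^c(x)\|\le R$. This holds near $x^*$ by
continuity of $T^c$, and (ii) follows. \QED


\section{Convergence of the Original Penalty Method} \label{s4}

In this section the auxiliary problem is exactly (\ref{eq:2.1}). We begin
with coercivity on the feasible set only.

\begin{theorem} \label{thm:1}
Let {\bf (A1)} and {\bf (C2)} hold, and let $\Omega$ be a bounded open
set containing $D\cap B_r$. Then:

(i) $S\ne\emptyset$, and $S_\tau\cap\Omega\ne\emptyset$ for all large
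$\tau$;

(ii) If $\tau_k\to\infty$, each sequence $x^k\in S_{\tau_k}\cap\Omega$
has limit points, and they all lie in $S$;

(iii) If {\bf (C3)} holds or $\Phi$ is monotone on $X$, then
$S_\tau\subset\Omega$ for all large $\tau$.
\end{theorem}
{\bf Proof.} For large $k$ the set $D\cap B_k$ is nonempty, convex and
compact. Put $g_k=\iota_{D\cap B_k}$. A fixed point $x$ of $T_{g_k}$ lies
in $D\cap B_k$ and satisfies $\Phi(x,\cdot)\ge0$ on this set. By
{\bf (C2)} it belongs to $D\cap B_r\subset\Omega$. The same is true of
the fixed points of $T$. Since $T_{g_k}$ has bounded range, its index on
a large ball is $1$, and excision gives $\ind(T_{g_k},\Omega)=1$.

As $\mu$ is finite on $D$, Lemma \ref{lm:2} applies to $g_k$ and
$g=\iota_D$. Thus $T_{g_k}\to T$ uniformly on $\overline\Omega$, and
$\ind(T,\Omega)=1$. Hence $S\ne\emptyset$, and Lemma \ref{lm:3} gives
(i), (ii) and the monotone case of (iii).

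Finally, each $x\in S_\tau$ satisfies $\Phi(x,z)\ge\tau p(x)\ge0$ for all
$z\in D$. Under {\bf (C3)} all the sets $S_\tau$ therefore lie in one
bounded set, and (iii) follows from Lemma \ref{lm:3}(i). \QED

Under {\bf (C3)} this recovers the convergence statement of
\cite[Theorem 3]{Kon20}. We now drop coercivity altogether. For
optimization problems, the existence of penalized local minimizers near
an isolated local minimizer is classical \cite{FM68}. In a game there is
no objective to minimize, and Lemma \ref{lm:4} takes its place.

\begin{theorem} \label{thm:2}
Let {\bf (A1)} hold and let $\Phi$ be locally hypomonotone on $D$. Then,
for all $c$ outside a null set which does not depend on $U$ and
$\varphi$:

(i) $S(c)$ is the set of all limit points of sequences
$x^k\in S_{\tau_k}(c)$ with $\tau_k\to\infty$. If $x^*\in S(c)$, then
$S_\tau(c)\ne\emptyset$ for all large $\tau$ and
$\dist(x^*,S_\tau(c))\to0$ as $\tau\to\infty$;

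(ii) If $S(c)\ne\emptyset$, then, for almost every $a\in\R^n$, any points
of $S_\tau(c)$ nearest to $a$ converge, as $\tau\to\infty$, to the unique
point of $S(c)$ nearest to $a$;

(iii) If $S(c)\ne\emptyset$ and $\Phi$ is monotone on $X$, then $S(c)$ is
a single point, and every selection $x(\tau)\in S_\tau(c)$ converges to
it.
\end{theorem}
{\bf Proof.} Take $c\notin\mathcal N$. By Lemma \ref{lm:4}, we can apply
Lemma \ref{lm:3}(ii) to the perturbed game and to each small ball around
any $x^*\in S(c)$. Together with Lemma \ref{lm:3}(i), this gives (i). If
$\Phi$ is monotone, so is $\Phi^c$, and each of these balls contains the
whole set $S_\tau(c)$ for large $\tau$. This gives (iii).

The set $S(c)$ is closed and discrete, hence at most countable. Any point
$a$ outside countably many hyperplanes therefore has a unique nearest
point $x^a$ in $S(c)$. Let $x(\tau)$ be a point of the closed set
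$S_\tau(c)$ nearest to $a$. By (i), $\limsup\|x(\tau)-a\|\le\|x^a-a\|$,
and all the limit points of $x(\tau)$ lie in $S(c)$. So they equal $x^a$,
and (ii) follows. \QED

Thus, for almost all $c$, solvability is necessary and sufficient for
the existence of a convergent penalty trajectory. Without monotonicity,
some selection as in (ii) is needed. Indeed, in Example 1 the unbounded
branch persists for every $c$: take $x_1$ large,
$x_2=(x_1^2+c_2-c_1)^{1/2}$ and $\tau=2(1+c_2+x_1^2)/(x_1+x_2-2)$.
Example 2 shows that the exceptional set can be nonempty. Local
hypomonotonicity cannot be omitted either.

\smskip\noindent {\bf Example 3.} Let $\gamma:\R\to\R^2$ be a continuous
surjection, and put
$\gamma_t(s)=(\gamma^1_t(s),\gamma^2_t(s))=\int_0^1\gamma(s+\theta t)\,d\theta$.
This map is continuous in $(t,s)$ and of class $C^1$ for $t>0$. Take
$l=4$, $X=\R^4$, $h(x)=x_4$, $b=0$, the standard penalty, and
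$$
 f_1=-x_1x_2,\quad f_2=-x_2\gamma^1_{x_4}(x_1),\quad
 f_3=-x_3\gamma^2_{x_4}(x_1),\quad f_4=0.
$$
Let $c_4>0$. Any $x$ with $x_2=c_1$, $\gamma(x_1)=(c_2,c_3)$ and $x_4=0$
lies in $S(c)$, so $S(c)\ne\emptyset$. On the other hand,
$x\in S_\tau(c)$ implies $\gamma_{4c_4/\tau}(x_1)=(c_2,c_3)$. For fixed
$\tau$, this confines $c$ to a $C^1$ image of an open subset of $\R^3$,
which is a null set. Hence, for any given sequence $\{\tau_k\}$ and
almost every $c$ with $c_4>0$, all the sets $S_{\tau_k}(c)$ are empty.
\smskip

If the right-hand side is also generic, we obtain a rate.

\begin{theorem} \label{thm:3}
Let {\bf (A1)} hold, let $\Phi$ be locally hypomonotone on $X$, and take
the standard penalty. For almost every $(c,b)\in\R^n\times\R^m$ with
$D\ne\emptyset$, the following is true. If $\tau_k\to\infty$,
$x^k\in S_{\tau_k}(c)$ and $x^k\to x^*$, then the vectors
$\lambda^k=\tau_k[h(x^k)-b]_+/l$ converge to some $\lambda^*$, and
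$$
 \|x^k-x^*\|+\|\lambda^k-\lambda^*\|=O(1/\tau_k).
$$
If $\lambda^*\ne0$, then also $\liminf\tau_k\|x^k-x^*\|>0$.
\end{theorem}
{\bf Proof.} Consider the usual extended game without joint constraints.
Player $i\le l$ has the payoff $f_i(x)-\langle\lambda,h_i(x_i)\rangle$,
and an additional player selects $\lambda\in\R^m_+$ and receives
$\langle\lambda,h(x)\rangle$. This game satisfies {\bf (A1)}. Its
bi-function at $((x,\lambda),(y,\nu))$ equals
$\Phi(x,y)+\langle\lambda,h(y)\rangle-\langle\nu,h(x)\rangle$ and is
locally hypomonotone on $X\times\R^m_+$. After the linear perturbation
$(c,-b)$, its equilibria are the pairs $(x,\lambda)\in X\times\R^m_+$
such that
\begin{equation} \label{eq:4.1}
\begin{split}
 &\Phi^c(x,y)+\langle\lambda,h(y)-h(x)\rangle\ge0\quad\forall y\in X,\\
 &h(x)\le b,\qquad\langle\lambda,h(x)-b\rangle=0.
\end{split}
\end{equation}
We discard the pairs $(c,b)$ for which $(c,-b)$ lies in the null set of
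Lemma \ref{lm:4} for this game. We also discard those for which $b$ lies
on the boundary of the convex set $h(X)+\R^m_+$, again a null set. For a
remaining pair with $D\ne\emptyset$, there is $\hat y\in X$ such that all
the components of $b-h(\hat y)$ are positive.

Substitute $x^k+\theta(y-x^k)$ for $y$ in (\ref{eq:2.2}), with $\Phi^c$
in place of $\Phi$. We use Lemma \ref{lm:1}(iii) and the convexity of
$\Phi^c(x^k,\cdot)$ and $h$, divide by $\theta$, and let
$\theta\downarrow0$. This gives the first line of (\ref{eq:4.1}) for
$(x^k,\lambda^k)$. Hence this pair solves (\ref{eq:4.1}) with $b$
replaced by
$$
 b^k=b+[h(x^k)-b]_+=b+l\lambda^k/\tau_k.
$$
Taking $y=\hat y$, we obtain
$$
 \langle\lambda^k,b-h(\hat y)\rangle\le
 \langle\lambda^k,h(x^k)-h(\hat y)\rangle\le\Phi^c(x^k,\hat y).
$$
So $\{\lambda^k\}$ is bounded and $\|b^k-b\|=O(1/\tau_k)$. For each limit
point $\lambda$ of $\{\lambda^k\}$, the pair $(x^*,\lambda)$ solves
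(\ref{eq:4.1}). The set of all $\lambda\ge0$ with the latter property is
convex, and its points are isolated by Lemma \ref{lm:4}(i). Thus it is a
single point $\lambda^*$, and $\lambda^k\to\lambda^*$. The upper estimate
now follows from Lemma \ref{lm:4}(i). The lower one holds because $h$ is
locally Lipschitz and $\|h(x^k)-h(x^*)\|\ge l\|\lambda^k\|/\tau_k$. \QED


\section{Localized Penalty Method} \label{s5}

We now modify the method so that it applies to every game satisfying
{\bf (A1)}, whichever solutions of the auxiliary problems are returned.

A {\em window} is a nonempty compact convex set $K\subseteq X$. Let
$Z_i\subseteq X_i$ be its projection onto the $i$-th factor, and put
$Z(K)=Z_1\times\dots\times Z_l$. Besides the shares, the regulator
announces a target $a\in K$, and the total penalty is
$$
 Q(x,u,a)=\sum_{i=1}^l\left[\varphi(h_i(x_i)-u_i)
 +\tfrac12\|x_i-a_i\|^2\right].
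$$
The localized problem with accuracy $\varepsilon\ge0$ is to find
$(x,u,a)\in Z(K)\times U\times K$ such that
\begin{equation} \label{eq:5.1}
 \Phi(x,y)+\tau[Q(y,v,a')-Q(x,u,a)]\ge-\varepsilon
 \quad\forall (y,v,a')\in Z(K)\times U\times K.
\end{equation}
Since $Q$ is separable, for fixed $(u,a)$ the players again face an
ordinary Nash game, now with strategy sets $Z_i$. If $K$ is a product set
and $\varepsilon=0$, then $a=x$, and (\ref{eq:5.1}) reduces to
(\ref{eq:2.1}) with $K$ in place of $X$.

Put $q=p+\frac12\dist(\cdot,K)^2$. Each solution of (\ref{eq:5.1})
satisfies $P(x,u)\le p(x)+\varepsilon/\tau$ and
\begin{equation} \label{eq:5.2}
 \Phi(x,y)+\tau[q(y)-q(x)]\ge-\varepsilon\quad\forall y\in Z(K).
\end{equation}
By Ky Fan's inequality, (\ref{eq:5.2}) has a solution $x\in Z(K)$ even
for $\varepsilon=0$. Together with a minimizer of $Q(x,\cdot,\cdot)$, it
solves (\ref{eq:5.1}). Thus the localized problem is always solvable.

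To reject points which are equilibria only because of the window, we use
the residual
$$
 \Delta_\tau(x)=p(x)+\max\{0,-V_\tau(x)\},\quad x\in X.
$$
Here $V_\tau(x)$ is the minimum of
$\Phi(x,y)+\tau P(y,v)+\frac12\|y-x\|^2$ over $(y,v)\in X\times U$. This
is a convex program, and it splits among the players for fixed $v$. By
(\ref{eq:3.2}), $\Delta_\tau$ converges uniformly on compact subsets of
$X$ to the continuous function $\Delta=p+\max\{0,-V\}$. For $x\in D$, the
inequality $V(x)\ge0$ means that $T(x)=x$. Hence
$S=\{x\in X\mid\Delta(x)=0\}$.

\smskip\noindent {\bf Method (LPM).} Choose windows $K_1,K_2,\dots$,
positive numbers $\tau_k\to\infty$, and nonnegative numbers
$\varepsilon_k\to0$. At stage $k=1,2,\dots$, perform the following steps
for $j=1,\dots,k$ in turn.

{\em Step 1.} Find any solution of (\ref{eq:5.1}) with $K=K_j$,
$\tau=\tau_k$, $\varepsilon=\varepsilon_k$. Denote its first component by
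$x^{kj}$.

{\em Step 2.} Find $\rho_{kj}$ with
$|\rho_{kj}-\Delta_{\tau_k}(x^{kj})|\le\varepsilon_k$. Let $N_{kj}$ be
the number of earlier stages whose accepted point lies within distance
$1$ of $x^{kj}$.

{\em Step 3.} If $N_{kj}\rho_{kj}\le1$, accept $x^k=x^{kj}$ and end the
stage.\smskip

A stage may end without an accepted point. The test becomes stricter only
in regions to which the accepted points keep returning, so no estimate of
the speed of convergence in (\ref{eq:3.2}) is needed. Closed sets are
represented as sets of limit points in a similar spirit in computable
analysis; see \cite{BGM12}.

We call the list of windows {\em complete} if each nonempty relatively
open subset of $X$ contains a window. We call it {\em adapted} to $\mu$
if it includes all the nonempty sets $B_s\cap[-t,t]^n$ with positive
integers $s$ and $t$. Neither notion involves the number $r$ from the
coercivity conditions.

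\begin{theorem} \label{thm:4}
Let {\bf (A1)} hold and let $\{x^k\}$ be the sequence of points accepted
by (LPM). Then:

(i) All the limit points of $\{x^k\}$ lie in $S$;

(ii) The sequence is infinite and has limit points in each of two cases:
(a) $S\ne\emptyset$ and the list is complete; (b) {\bf (C1)} holds and
the list is adapted to $\mu$;

(iii) If {\bf (C2)} holds with a continuous function $\mu$, the list is
adapted to $\mu$, $\varepsilon_k=0$ and $\tau_k\ge k$, then all
sufficiently late stages accept a point and $\{x^k\}$ is bounded.
\end{theorem}
{\bf Proof.} (i) Let a subsequence of accepted points converge to
$\bar x$. Along it the counts $N_{kj}$ tend to infinity, while
$\rho_{kj}\to\Delta(\bar x)$. The test in Step 3 gives
$\Delta(\bar x)=0$, so $\bar x\in S$.

(ii) If a stage ends before the index $j$ is reached, we define $x^{kj}$
and $\rho_{kj}$ in any way allowed by Steps 1 and 2. We claim that there
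is a cube $B$ with the following property: each $\delta>0$ admits an
index $j$ such that
\begin{equation} \label{eq:5.3}
 Z(K_j)\subseteq B\quad\mbox{and}\quad
 \limsup_{k\to\infty}\rho_{kj}\le\delta.
\end{equation}
In case (a), let $B$ be a cube centered at some $x^*\in S$. Take a
concentric cube $B'\subseteq B$ such that $\Delta\le\delta$ on
$X\cap B'$, and a window $K_j\subseteq X\cap B'$. Since $X\cap B'$ is a
product set, it contains $Z(K_j)$, and (\ref{eq:5.3}) follows.

In case (b), take positive integers $s>r$ and $t$ with
$\emptyset\ne D\cap B_s\subset(-t,t)^n$. Put $B=[-t,t]^n$, and let
$K_j=B_s\cap B$. Then $q$ vanishes exactly on $D\cap K_j=D\cap B_s$, and
(\ref{eq:5.2}) gives
\begin{equation} \label{eq:5.4}
 0\le\tau_k q(x^{kj})\le\Phi(x^{kj},y)+\varepsilon_k
 \quad\forall y\in D\cap B_s.
\end{equation}
Let $\bar x$ be a limit point of the bounded sequence $\{x^{kj}\}_k$. By
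(\ref{eq:5.4}), $\bar x\in D\cap B_s$ and $\Phi(\bar x,\cdot)\ge0$ on
$D\cap B_s$. We now use the standard argument from existence proofs under
{\bf (C1)}; cf.\ \cite{Kon15}. There is $z\in D$ with $\mu(z)<s$ and
$\Phi(\bar x,z)=0$. Indeed, if $\mu(\bar x)<s$, we take $z=\bar x$.
Otherwise we take $z$ from {\bf (C1)}. It lies in $D\cap B_s$, so
$\Phi(\bar x,z)=0$, and then the inequality $\mu(z)\le\mu(\bar x)$ must
be strict. For any $y\in D$ and small $\theta>0$ we have
$z+\theta(y-z)\in D\cap B_s$, whence
$$
 0\le\Phi(\bar x,z+\theta(y-z))\le\theta\Phi(\bar x,y).
$$
Thus $\bar x\in S$. It follows that $\rho_{kj}\to0$, and the claim is
proved.

Suppose now that $\{x^k\}$ is finite or has no limit points. Then only
finitely many of its terms, say $N$, lie within distance $1$ of $B$. Take
$j$ from (\ref{eq:5.3}) with $\delta=1/(N+1)$. Since $N_{kj}\le N$, we
have $N_{kj}\rho_{kj}\le1$ for all large $k$. Hence each sufficiently
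late stage accepts a point of the compact set
$Z(K_1)\cup\dots\cup Z(K_j)$, a contradiction.

(iii) Let $K_j$ be the window from case (b). We have shown that
$\dist(x^{kj},S)\to0$. By {\bf (C2)}, $S\subseteq D\cap B_r$. Since $\mu$
is continuous, $K_j$ is a neighborhood of the compact set $S$ relative to
$X$. So, for large $k$, the point $x=x^{kj}$ has a neighborhood in $X$
which lies in $K_j$ and on which $q=p$. By (\ref{eq:5.2}), $x$ is a
local, and hence global, minimizer of $\Phi(x,\cdot)+\tau_kp$ on $X$.
Therefore $V_{\tau_k}(x)=\tau_kp(x)\ge0$ and $\rho_{kj}=p(x)$. Let $y^k$
be a point of $S$ nearest to $x^{kj}$. By (\ref{eq:5.4}) and uniform
continuity of $\Phi$ on compact sets,
$$
 N_{kj}\rho_{kj}\le k\,p(x^{kj})\le\tau_kp(x^{kj})\le\Phi(x^{kj},y^k)\to0.
$$
Hence each sufficiently late stage accepts a point of
$Z(K_1)\cup\dots\cup Z(K_j)$. \QED

\begin{corollary} \label{cor:1}
Let {\bf (A1)} hold, and let the windows be the nonempty intersections of
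$X$ with closed coordinate boxes having rational vertices. Then the
sequence of (LPM) has a limit point if and only if $S\ne\emptyset$, and
all its limit points lie in $S$. If $D$ is bounded or $\Phi$ is
pseudomonotone on $D$, the same is true for the list of the nonempty sets
$X\cap[-t,t]^n$, $t=1,2,\dots$
\end{corollary}
{\bf Proof.} The first list is complete, and the second is adapted to
$\mu=\|\cdot\|_\infty$. If $D$ is bounded, {\bf (C1)} holds with this
$\mu$ and a large $r$. If $\Phi$ is pseudomonotone on $D$ and $x^*\in S$,
then {\bf (C1)} holds with $z=x^*$ and $r=\mu(x^*)$. It remains to apply
Theorem \ref{thm:4}. \QED

Both lists consist of product sets and depend neither on the payoffs nor
on the joint constraints. A complete list amounts to an exhaustive
search, and we make no claim about its efficiency. No such search is
involved for adapted lists.


\section{Sharpness of the Convergence Result} \label{s6}

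Corollary \ref{cor:1} asserts neither boundedness nor convergence of the
whole sequence. We show that this cannot be remedied by another method,
even for one player with a linear payoff. The proof uses a resisting
oracle in the sense of Nemirovsky and Yudin \cite{NY83}.

Let $l=m=1$, $b=0$, $x=(\xi,\eta,t,s)\in\R^4$ and $f_1(x)=-t$. Then
$\Phi$ is monotone, and $S$ is the set of minimizers of $t$ on $D$. The
set $X$ and the payoff are known, whereas the convex function
$h:\R^4\to\R$ is available through queries of two kinds.

\smskip\noindent {\bf (Q1)} {\em Given a point, the oracle returns the
restriction of $h$ to some ball centered at this point. In particular, it
reveals the exact value and all subgradients there.}

\smskip\noindent {\bf (Q2)} {\em Given a closed ball and $\delta>0$, the
oracle returns a convex function which differs from $h$ by at most
$\delta$ on this ball.}\smskip

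A {\em method} is any deterministic rule which, at each step
$k=1,2,\dots$, asks one query and may then output a point $x^k$. Both
choices depend only on the answers received so far. The method is
{\em reliable} if its outputs have a limit point in $S$ for each $h$ with
$S\ne\emptyset$ and for all correct answers.

For example, (LPM) with $\varepsilon_k>0$ and either list of Corollary
\ref{cor:1} is a reliable method. Indeed, here $p=\varphi\circ h$, and
the minimizer $y$ defining $V_\tau(x)$ satisfies
$\frac12\|y-x\|^2-\|y-x\|\le\tau p(x)$. So Steps 1 and 2 need $h$ only to
finite accuracy on balls of known size, which finitely many queries
{\bf (Q2)} provide.

\begin{theorem} \label{thm:5}
(i) Let $X=\R^3_+\times[0,1]$. For each reliable method there are a
convex function $h$ with $S\ne\emptyset$ and correct answers such that
$\sup_k\dist(x^k,S)=+\infty$.

(ii) Let $X=[0,1]^4$. For each reliable method there are a convex
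function $h$ with $S\ne\emptyset$ and correct answers such that $\{x^k\}$
does not converge.
\end{theorem}
{\bf Proof.} For $i=1,2,\dots$ we define convex functions $g_i$ and open
sets $W_i\subset\R^4$. In case (i), put
$$
 g_i(x)=1-2^{1-i}+[\eta-\xi/i]_++2^{-i}[1-\eta/i]_+,\qquad
 W_i=\{x\mid\eta>i-1\}.
$$
In case (ii), let $e_i=0$ for even $i$ and $e_i=1$ for odd $i$, and put
$$
 g_i(x)=1-2^{1-i}+2^{-i}|\eta-e_i|,\qquad
 W_i=\{x\mid|\eta-e_i|<1/3\}.
$$
In both cases the last term of $g_i$ is at most $2^{-i}$ on $X$, and it
follows that $0\le g_i\le g_{i+1}$ on $X$. The limit $g_\infty$ on $X$
equals $1+\eta$ in case (i) and $1$ in case (ii). The minimum of $g_i$ on
$X$ is $1-2^{1-i}$, and all the minimizers lie in $W_i$. Also, the
functions $g_i$ are uniformly bounded on each bounded subset of $\R^4$.

We construct the answers step by step, starting with $i_1=1$ and
$I_0=[0,1]$. Suppose the closed balls $A_j$ and the numbers $\delta_j>0$
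have been defined for $j<k$, and the $k$-th query has been asked. Choose
a closed interval $I_k\subseteq I_{k-1}$ of positive length. For a query
{\bf (Q1)}, choose it so as to exclude the last coordinate of the query
point. The function
$$
 d_k(x)=\max\{g_{i_k}(x)-t,\ \dist(s,I_k)\}
$$
is convex and nonnegative. Take $\alpha_k\in(0,1]$ so small that
\begin{equation} \label{eq:6.1}
 \alpha_kd_k\le\delta_j\quad\mbox{on }A_j\quad\mbox{for all }j<k,
\end{equation}
and put $h^k=\max_{j\le k}\alpha_jd_j$.

For a query {\bf (Q2)}, let $A_k$ and $\delta_k$ be its ball and
accuracy, and return $h^k$. For a query {\bf (Q1)}, the function $h^k$ is
positive at the query point by the choice of $I_k$. Choose a closed ball
$A_k$ around this point and $\delta_k>0$ with $h^k\ge\delta_k$ on $A_k$,
and return the restriction of $h^k$ to $A_k$. Finally, put
$i_{k+1}=i_k+1$ if the method now outputs a point of $W_{i_k}$, and
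$i_{k+1}=i_k$ otherwise.

The function $h=\sup_k\alpha_kd_k$ is finite and convex. By
(\ref{eq:6.1}),
$$
 0\le h^k\le h\le\max\{h^k,\delta_k\}\quad\mbox{on }A_k.
$$
Hence all the answers are correct for $h$. With $i_*=\lim i_k\le\infty$,
we have
$$
 D=\Bigl\{x\in X\Bigm| t\ge g_{i_*}(x),\ s\in\bigcap_kI_k\Bigr\}.
$$
The intervals have a common point, and $g_{i_*}$ depends only on
$(\xi,\eta)$ and attains on $X$ a minimum belonging to $[0,1]$. So $S$ is
nonempty, and its points minimize $g_{i_*}$ on $X$.

If $i_*$ were finite, $S$ would lie in the open set $W_{i_*}$. By
reliability, infinitely many outputs would belong to $W_{i_*}$, and the
index would eventually exceed $i_*$. Therefore $i_*=\infty$, and the
outputs visit $W_1,W_2,\dots$ in succession. In case (i) we have $\eta=0$
on $S$, so an output in $W_i$ is at distance greater than $i-1$ from $S$.
In case (ii), each of the inequalities $\eta<1/3$ and $\eta>2/3$ holds
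for infinitely many outputs. \QED

The games in part (i) are monotone and solvable, so they satisfy
{\bf (C1)}. Hence {\bf (C2)} cannot be weakened to {\bf (C1)} in a
boundedness guarantee for any method of this class. The games in part
(ii) satisfy {\bf (C3)}. Hence convergence of the whole sequence, which
Theorem \ref{thm:2} gives for almost all perturbations, cannot be secured
by such a method for all games, even under the assumptions of
\cite{Kon20}.


\end{document}
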